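\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\g}{\mathbf g}
\newcommand{\e}{\varepsilon}
\newcommand{\Mg}{\mathcal M}
\newcommand{\Mb}{\overline{\mathcal M}}
\newcommand{\Par}{\mathcal P}

\begin{document}

\title{Equilibrium avalanches of the Sherrington--Kirkpatrick ground state\\ in a Gaussian external field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the jumps of the ground state magnetization of the Ising Sherrington--Kirkpatrick model as the strength $h$ of a Gaussian external field increases. For $N^{-1/2}\ll h\ll1$ we prove that the joint density of the size and the overlap of a jump, averaged over samples and over the field window, is given by the formula predicted by Le Doussal, M\"uller and Wiese. On every compact interval of positive fields we prove that the avalanche exponent equals $1$: for small fixed $a<b$ and large $N$, the mean number of jumps of size between $a\sqrt N$ and $b\sqrt N$ is of order $\sqrt N\log(b/a)$. We also show that the predicted formula is false for Gaussian fields of fixed strength, where it overestimates the number of jumps. We do not identify the limiting density in that regime. The proofs use log-concavity and integration by parts on the set of disorder samples for which several configurations tie for the ground state.
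\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{The model, definitions, and notation}

At zero temperature, the magnetization of a finite Ising spin glass is a step function of the applied field. Its steps are called equilibrium avalanches, static avalanches, or shocks. This paper determines how frequent and how large they are in the Sherrington--Kirkpatrick (SK) model.

For $\sigma\in\{-1,1\}^N$ and $h\ge0$, let
\begin{equation}
 H(\sigma)=H_h(\sigma)=\frac12\,\sigma\cdot M\sigma+h\,\g\cdot\sigma ,
\end{equation}
where the matrix $M$ and the vector $\g$ are random. With this sign, a ground state $\sigma^*(h)$ is a maximizer of $H_h$. The overlap of two configurations is $R(\sigma,\tau)=\sigma\cdot\tau/N$. The magnetization and its sample average are
\[
 \Mg(h)=\frac{\g\cdot\sigma^*(h)}N,\qquad \Mb(h)=\E\,\Mg(h).
\]

Fix a sample $(M,\g)$ and increase $h$. The ground state changes at finitely many values $h>0$. If it changes from $\sigma$ to $\tau$, we record the \emph{avalanche} $(h,s,q)$, where
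\begin{equation}
 s=\frac{\g\cdot(\tau-\sigma)}{\sqrt N}>0,\qquad q=R(\sigma,\tau).
\end{equation}
The total magnetization $N\Mg$ jumps by $s\sqrt N$, and $N(1-q)/2$ spins flip. We call $s$ the size of the avalanche and write $\#\{\cdots\}$ for the number of avalanches satisfying the stated conditions. We abbreviate $d=1-q$ and $w=1-q^2$.

\subsection{Assumptions on the disorder}

The disorder is the one used by Baik, Collins-Woodfin, Le Doussal and Wu \cite{BCLW} for the spherical model. The matrix $M$ is symmetric, and its entries $M_{ij}$, $i\le j$, are independent centered Gaussians of variance $(1+\delta_{ij})/N$. The vector $\g$ is an independent standard Gaussian vector. No perturbation is added to the Hamiltonian.

The law of $(M,\g)$ is invariant under permutations of the sites and under the gauge transformations $M_{ij}\mapsto\epsilon_i\epsilon_jM_{ij}$, $g_i\mapsto\epsilon_ig_i$, where $\epsilon\in\{-1,1\}^N$. The proofs rely on $\g$ being Gaussian, and we make no claim for the uniform field $\g=(1,\dots,1)$.

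\subsection{Summary of prior research}

For spherical spins, the response to a small field was worked out in \cite{BCLW}; proofs of several of the results are in \cite{LS,CW}. At temperature $T<1$ and field $h=xN^{-1/2}$, the magnetization multiplied by $\sqrt N$ is approximately
\[
 x+|n_1|\sqrt{1-T}\,\tanh\big(x|n_1|\sqrt{1-T}/T\big),
\]
where $n_1$ is the component of $\g$ along the top eigenvector of $M$. As $T\to0$ this has a single step, at zero field. Section 2.3 of \cite{BCLW} contrasts the absence of avalanches in the spherical model with the behavior expected for Ising spins. That contrast is the starting point of this paper.

Steps and sample dependence in the magnetization of mean field Ising spin glasses have long been discussed in physics \cite{YK,YBM,YR}. Le Doussal, M\"uller and Wiese \cite{LMW1,LMW2} computed the statistics of the steps by the replica method. Their prediction \cite[Eq.~(57)]{LMW2} for the mean number of avalanches per unit of $s$ and per unit of $\sqrt N h$ is
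\begin{equation}\label{eq:LMW}
 \rho_h(s)=\int_{[0,1)}\frac{s\,e^{-s^2/(4(1-q))}}{\sqrt{4\pi(1-q)}}\,\dd\gamma_h(q).
\end{equation}
Here $\gamma_h$ is the zero temperature Parisi order parameter, defined for our model in Section \ref{sec:parisi}. From the predicted growth $\gamma_h(q)\asymp(1-q)^{-1/2}$ (see \cite{Pankov}) they obtained $\rho_h(s)\asymp1/s$ for small $s$, that is, the avalanche exponent $1$. They worked with a uniform field and expected a weak random field to behave similarly. They also interpreted \eqref{eq:LMW} as the crossing rate of two states whose magnetization difference is independent of their energies.

The limiting ground state energy is given by the Parisi formula \cite{Guerra,Tal,AC}. Disorder chaos and the existence of many nearly optimal configurations were proved in \cite{Cha,DEZ,CHL}. Those results concern energy differences of size $o(N)$, whereas avalanches are decided by differences of order one. Recently, Aronow and Lopatto obtained quantitative Parisi formulas \cite{AL1} and identified the limiting overlaps under the Gibbs measure of mixed even $p$-spin models \cite{AL2}. The support of the SK order parameter at zero field was determined in \cite{Lop} at positive temperature and in \cite{Chen,OAI} at zero temperature. We do not use these recent theorems. We know of no earlier rigorous result on the statistics of avalanches in the SK model.

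\subsection{Method of analysis}

An avalanche occurs when two configurations tie for the ground state. An exact crossing formula, which makes the two-state picture of \cite{LMW2} precise, leaves two unknowns: the density of ties at overlap $q$, and the law of $s$ given a tie.

The density of ties is minus the gradient of a concave function that counts stable configurations. We insert this density, at finite $N$, as the order parameter in Guerra's interpolation \cite{Guerra}. Concavity and Slepian's inequality show that the interpolation is nearly lossless, so the density converges to $\dd\gamma_h$. Log-concavity of the disorder given a configuration, combined with symmetry, was used to control Guerra's remainder in \cite{AL1} (see also \cite{BM}), by a different argument. Shifting energies by a function of the overlap is the idea of Panchenko's invariance property, and our treatment of negative overlaps is a variant of Talagrand's positivity principle; see \cite{Pan} for both.

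The law of $s$ is delicate because the vector $\g$ that measures the jump also selects the tied configurations. Log-concavity shows that $s$ is dominated by the Gaussian variable in \eqref{eq:LMW}. As $h\to0$, the linear and differential susceptibilities agree on average, and this forces equality in the domination. At fixed $h$ equality fails, and the main task is to show that $s$ is not much smaller than $\sqrt{1-q}$. We do this by deforming $\g$ and $M$ together in a way that changes $s$ and almost preserves the energies of the competing states.

\subsection{Organization of the paper}

Section \ref{sec:results} states the results. Section \ref{sec:rep} contains identities valid for every $N$, and Section \ref{sec:parisi} collects facts about the Parisi functional. The density of ties is computed in Section \ref{sec:ties}. Sections \ref{sec:meso} and \ref{sec:macro} treat vanishing and fixed fields. Two lemmas are proved in the appendices.

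\section{Highlights of the results}\label{sec:results}

\begin{table}[h]
\renewcommand{\arraystretch}{1.5}
\centering
\begin{tabular}{l|l|c}
Range of fields & Mean number of avalanches with $a\le s\le b$ & Theorem\\ \hline
$(0,h_N]$, $\;N^{-1/2}\ll h_N\ll1$ & $(1+o(1))\sqrt N h_N\int_a^b\rho_0(s)\,\dd s$ & \ref{thm:meso}\\
$[h_1,h_2]\subset(0,\infty)$ fixed & $\asymp\sqrt N\log(b/a)$ for small $b$ & \ref{thm:macro}
\end{tabular}
\caption{Avalanches of the ground state in a Gaussian field. The numbers $0<a<b$ are fixed as $N\to\infty$.}
\end{table}

\subsection{Results for a vanishing field}

The prediction \eqref{eq:LMW} holds in the whole range between microscopic and macroscopic fields, jointly in the size and the overlap.

\begin{theorem}\label{thm:meso}
Suppose that $h_N\to0$ and $\sqrt Nh_N\to\infty$. For every bounded continuous function $F$ on $[0,\infty)\times[-1,1]$,
\begin{equation}\label{eq:meso}
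 \lim_{N\to\infty}\frac1{\sqrt Nh_N}\,\E\sum_{\substack{\text{\rm avalanches}\\ h\le h_N}}sF(s,q)
 =\int_{[0,1)}\int_0^\infty sF(s,q)\,\frac{s\,e^{-s^2/(4(1-q))}}{\sqrt{4\pi(1-q)}}\,\dd s\,\dd\gamma_0(q).
\end{equation}
Moreover, there are constants $0<c<C$ such that $c/s\le\rho_0(s)\le C/s$ for $0<s\le1$.
\end{theorem}

The choice $F=1$ is allowed. Hence avalanches that flip $o(N)$ spins carry no part of the response in the limit.

\subsection{Results for a fixed field}

The avalanche exponent equals $1$ along the entire magnetization curve.

\begin{theorem}\label{thm:macro}
Let $I=[h_1,h_2]$ with $0<h_1<h_2<\infty$. There are positive constants $c,C,s_0$ and $\kappa<1$, depending only on $I$, with the following properties.
\begin{enumerate}
\item[(i)] For fixed $0<a<b\le s_0$ and all large $N$,
\[
 c\sqrt N\log\frac ba\le\E\,\#\{h\in I,\ a\le s\le b\}\le C\sqrt N\log\frac ba .
\]
\item[(ii)] For fixed $0<\e\le s_0$ and all large $N$,
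\[
 c\sqrt N\le\E\,\#\{h\in I,\ \kappa\e\le1-q\le\e\}\le C\sqrt N .
\]
\item[(iii)] For every $\eta>0$ there is $K$ such that the following holds with probability at least $1-\eta$ for all large $N$. The avalanches with $h\in I$, $1/K\le s\le K$ and $1-q\ge1/K$ produce at least a fraction $1-\eta$ of $\Mg(h_2)-\Mg(h_1)$, and their number lies between $\sqrt N/K^2$ and $K^2\sqrt N$.
\end{enumerate}
\end{theorem}

Part (ii) is the scale-by-scale form of the overlap density $1/(1-q)$ predicted in \cite{LMW2}. Part (iii) describes a typical sample.

\subsection{Susceptibilities and the failure of the formula at fixed field}

Although the exponent is correct at fixed field, formula \eqref{eq:LMW} is not.

\begin{theorem}\label{thm:fail}
For $I$ as above and every $a>0$,
\[
 \limsup_{N\to\infty}\frac{\E\,\#\{h\in I,\ s\ge a\}}{\sqrt N}
 \le\int_I\frac1{\sqrt{1+h^2}}\int_{a\sqrt{1+h^2}}^\infty\rho_h(s)\,\dd s\,\dd h
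 <\int_I\int_a^\infty\rho_h(s)\,\dd s\,\dd h .
\]
In addition, for every $N$ and almost every $h>0$, the differential and linear susceptibilities satisfy
\begin{equation}\label{eq:susc}
 \Mb{}'(h)\le\frac1{1+h^2}\,\frac{\Mb(h)}h .
\end{equation}
\end{theorem}

The reason is that the magnetization difference of two states is correlated with their energy difference when $h$ is of order one. For comparison, the formulas of \cite{BCLW} give the limiting magnetization $h/\sqrt{1+h^2}$ for the spherical model at $T=0$, which attains equality in \eqref{eq:susc}.

\section{Integral representations}\label{sec:rep}

In this section $N\ge2$ and $h>0$ are fixed.

\subsection{Tie measures}

The sample $\omega=(M,\g)$ is a standard Gaussian vector for the inner product
\[
 \langle\omega,\omega'\rangle=\frac N2\operatorname{Tr}MM'+\g\cdot\g',
\]
and each $H(\sigma)$ is a linear form in $\omega$.

For distinct $\sigma^1,\dots,\sigma^4$, the three forms $H(\sigma^\ell)-H(\sigma^1)$ are linearly independent. Otherwise there would be a nontrivial relation $\sum_\ell c_\ell\,p(\sigma^\ell)=0$ valid for all polynomials $p$ of degree at most two. But no three points of a sphere are collinear, so a product of two affine functions can be made to vanish at any three of the points and not at the fourth.

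For $n\le3$ and distinct $\sigma^1,\dots,\sigma^n$, define
\[
 T_{\sigma^1\cdots\sigma^n}[F]=\E\Big[F\,\one\{H(\sigma^1)=\max H\}\prod_{\ell=2}^n\delta\big(H(\sigma^\ell)-H(\sigma^1)\big)\Big].
\]
The delta functions mean that we condition the differences to vanish and multiply by their joint density at zero. This measure does not depend on the order of the configurations. Let $\T_n$ be its sum over all ordered $n$-tuples of distinct configurations; the integrand may depend on the tuple. We use the notation
\[
 d_{k\ell}=1-R(\sigma^k,\sigma^\ell),\qquad z_\ell=\frac{\g\cdot\sigma^\ell}{\sqrt N},\qquad S_{k\ell}=(z_k-z_\ell)^2 ,
\]
and write $s=z_2-z_1$, $q=R(\sigma^1,\sigma^2)$, $d=d_{12}$. The $d_{k\ell}$ are proportional to Hamming distances, so they satisfy the triangle inequality. The \emph{density of ties} is the measure $\nu=\nu_{N,h}$ on $[-1,1)$ given by
\[
 \int f\,\dd\nu=\T_2[f(q)].
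\]

\begin{lemma}\label{lem:cross}
For measurable $F\ge0$,
\[
 \E\sum_{\text{\rm avalanches}}F(h,s,q)=\sqrt N\int_0^\infty\T_2[s_+F(h,s,q)]\,\dd h ,
\]
where $\T_2$ is taken at the field $h$. In particular, $\Mb$ is absolutely continuous on $(0,\infty)$ and $\Mb{}'=\T_2[s_+^2]$.
\end{lemma}

\begin{proof}
Almost surely, antipodal configurations tie only at $h=0$, and for such a pair $s=0$ under $T_{\sigma^1\sigma^2}$. For three configurations of which no two are antipodal, the two differences of $H_0$ have a joint density. Given $\g$, a triple tie at some field confines them to a line. So almost surely each avalanche involves exactly two configurations.

An avalanche from $\sigma^1$ to $\sigma^2$ occurs at $h$ when $s>0$, $H_0(\sigma^1)-H_0(\sigma^2)=h\sqrt Ns$, and $\sigma^1$ maximizes $H_h$. Condition on $\g$ and on the part of $M$ independent of $H_0(\sigma^1)-H_0(\sigma^2)$, and change variables from this difference to $h$. The Jacobian is $\sqrt Ns$. Now sum over pairs.
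\end{proof}

\begin{lemma}\label{lem:ibp}
Let $n\in\{1,2\}$. Let $V$ be an affine divergence-free vector field on the space of samples such that $\partial_VH(\sigma^n)=\partial_VH(\sigma^1)$ identically. For every polynomial $F$ of $\omega$,
\[
 T_{\sigma^1\cdots\sigma^n}\big[F\langle V,\omega\rangle-\partial_VF\big]
 =\sum_{\tau\notin\{\sigma^1,\sigma^n\}}T_{\sigma^1\cdots\sigma^n\tau}\big[F\,\partial_V\big(H(\sigma^1)-H(\tau)\big)\big].
\]
\end{lemma}

\begin{proof}
The field $V$ is everywhere parallel to the subspace $\{H(\sigma^n)=H(\sigma^1)\}$, so its restriction to that subspace is also divergence-free. In the subspace, apply the divergence theorem to $FVe^{-|\omega|^2/2}$ on the polyhedron $\{H(\tau)\le H(\sigma^1)\text{ for all }\tau\}$. By the linear independence above, different $\tau$ give different bounding hyperplanes.
\end{proof}

Take $n=1$ and the constant fields
\begin{equation}\label{eq:V12}
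 V_1=\Big(0,\frac{\sigma^1}{Nh}\Big),\qquad V_2=\Big(\frac{2\sigma^1(\sigma^1)^{\mathsf T}}{N^2},0\Big),
\end{equation}
for which $\partial_{V_k}H(\tau)=R(\sigma^1,\tau)^k$. With $F=1$ we obtain the sum rules
\begin{equation}\label{eq:sumrule}
 \int(1-q)\,\dd\nu=\frac{\Mb(h)}h,\qquad\int w\,\dd\nu=2e_N,\qquad\text{where } e_N=\frac{\E H_0(\sigma^*(h))}N .
\end{equation}
Note that $0\le\Mb\le1$ and $0\le e_N\le\E\|M\|/2$.

\begin{lemma}\label{lem:lc}
\begin{enumerate}
\item[(a)] The variable $\sqrt N(\Mg(h)-\Mb(h))$ is sub-Gaussian with variance proxy $1$.
\item[(b)] The normalized measure $T_{\sigma^1\sigma^2}$ satisfies the Poincar\'e inequality with constant $1$. Under it, the law $\pi_q$ of $s$ depends on the pair only through $q$, and it is even and log-concave. It can be realized as $s=\sqrt{2d}\,\zeta$, where $\zeta$ is coupled with a standard Gaussian $Z$ so that
\begin{equation}\label{eq:dom}
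 \zeta Z\ge0,\qquad|\zeta|\le\frac{|Z|}{\sqrt{1+h^2}} .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Each normalized tie measure is a standard Gaussian measure on a subspace, conditioned on a convex set. Such a measure satisfies the Gaussian Poincar\'e and concentration inequalities \cite{BL,Led}. By gauge invariance, the law of $\Mg$ given $\sigma^*=\sigma$ does not depend on $\sigma$. This proves (a).

The symmetries act transitively on pairs with a given overlap. The gauge transformation $\epsilon_i=\sigma^1_i\sigma^2_i$ exchanges $\sigma^1$ and $\sigma^2$, so $\pi_q$ is even. The variables $s$ and $H(\sigma^2)-H(\sigma^1)$ have variances $2d$ and $Nd(1+q+2h^2)$, and covariance $2hd\sqrt N$. Hence, conditionally on $H(\sigma^2)=H(\sigma^1)$, the variance of $s$ is
\[
 2d\,\frac{1+q}{1+q+2h^2}\le\frac{2d}{1+h^2}.
\]
If $q=-1$ then $s=0$. Otherwise, by Pr\'ekopa's theorem \cite{Pre}, the density of $\pi_q$ is this conditional Gaussian density times a log-concave function. That function is even, hence nonincreasing in $|s|$. So $|s|$ is stochastically smaller than the absolute value of the conditional Gaussian, which gives \eqref{eq:dom}.
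\end{proof}

\subsection{Stable configurations}

A \emph{profile} is a real function $a$ on the set of possible overlaps with $a(1)=0$. Call $\sigma$ \emph{$a$-stable} if $H(\sigma)-H(\tau)\ge a(R(\sigma,\tau))$ for every $\tau$. Define
\[
 \Lambda(a)=\log\E\,|\{\sigma:\sigma\text{ is $a$-stable}\}|=\log\big(2^N\,\PP(\sigma^1\text{ is $a$-stable})\big),
\]
where $\sigma^1$ is any fixed configuration.

\begin{lemma}\label{lem:Lambda}
The function $\Lambda$ is finite, concave, nonincreasing and $C^1$. It satisfies $\Lambda(0)=0$ and $-\nabla\Lambda(0)=\nu$. For all real $b$,
\begin{equation}\label{eq:CM}
 \Lambda(-b(1-q))\ge\frac{b\,\Mb(h)}h-\frac{b^2}{2Nh^2},\qquad\Lambda(-bw)\ge2be_N-\frac{b^2}N .
\end{equation}
\end{lemma}

\begin{proof}
The samples for which $\sigma^1$ is $a$-stable form a polyhedron, whose interior contains all large multiples of $V_1$. The constraints are jointly linear in $(\omega,a)$, so Pr\'ekopa's theorem gives concavity. No two bounding hyperplanes are parallel. Therefore the Gaussian measure of the polyhedron is $C^1$ in $a$, and its derivatives are given by the measures of the facets. This gives the gradient at $0$.

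The polyhedra in \eqref{eq:CM} are the translates of the one for $a=0$ by $-bV_1$ and $-bV_2$. For these profiles,
\[
 \Lambda=\log\E\big[e^{b\langle V_k,\omega\rangle}\,\big|\,\sigma^*=\sigma^1\big]-\frac{b^2|V_k|^2}2,
\]
and Jensen's inequality gives \eqref{eq:CM}.
\end{proof}

\section{Results from the Parisi theory}\label{sec:parisi}

\subsection{The Parisi functional}

Let $\mathcal U$ be the set of nonnegative, nondecreasing, right-continuous, integrable functions on $[0,1)$. Each $\gamma\in\mathcal U$ is the distribution function of a measure $\dd\gamma$ on $[0,1)$. Let $\Phi=\Phi_\gamma$ solve
\[
 \partial_t\Phi+\frac12\big(\Phi_{xx}+\gamma(t)\Phi_x^2\big)=0,\qquad\Phi(1,x)=|x| .
\]
With $Z$ a standard Gaussian, set
\[
 \Par_h(\gamma)=\E\,\Phi_\gamma(0,hZ)-\frac12\int_0^1t\gamma(t)\,\dd t .
\]
We use the following facts from \cite{AC} and \cite[Section 2]{CHL}.
\begin{enumerate}
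\item[(P1)] The solution is Lipschitz in $\gamma$ for the $L^1$ norm, uniformly in $(t,x)$. For $t<1$ it is even, strictly convex and $1$-Lipschitz in $x$. Its $x$-derivatives of every positive order are continuous and bounded on $[0,t]\times\R$. For each $x$, the map $\gamma\mapsto\Phi_\gamma(0,x)$ is strictly convex.
\item[(P2)] Let $W$ be a Brownian motion. For $t\le t'\le1$,
\[
 \Phi(t,x)=\max_{|v|\le1}\E\Big[\Phi\Big(t',x+\int_t^{t'}\gamma v+W_{t'}-W_t\Big)-\frac12\int_t^{t'}\gamma v^2\Big],
\]
where $v$ ranges over progressively measurable processes. The maximum is attained by the feedback control $v=\Phi_x$.
\item[(P3)] Let $\dd X_t=\gamma(t)\Phi_x(t,X_t)\,\dd t+\dd W_t$ with $X_0=hZ$. Put $m_t=\Phi_x(t,X_t)$, $u_t=\Phi_{xx}(t,X_t)$ and $\Gamma(t)=\E m_t^2$. Then
\[
 \dd m_t=u_t\,\dd W_t,\qquad\dd u_t=-\gamma(t)u_t^2\,\dd t+\Phi_{xxx}(t,X_t)\,\dd W_t .
\]
For $\tilde\gamma\in\mathcal U$, the derivative of $\Par_h$ at $\gamma$ in the direction $\tilde\gamma-\gamma$ is $\frac12\int_0^1(\tilde\gamma-\gamma)(\Gamma(t)-t)\,\dd t$.
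\end{enumerate}
The facts in (P3) are stated in \cite{CHL} for a deterministic starting point, and we have averaged over it. By (P1), $\Par_h$ has at most one minimizer. The proof of Proposition \ref{prop:ties} shows that one exists for every $h\ge0$. We denote it by $\gamma_h$ and put
\[
 \chi_h=\int(1-q)\,\dd\gamma_h(q).
\]

\begin{lemma}\label{lem:cont}
Suppose that $\gamma^n\to\gamma$ almost everywhere, with $\gamma^n,\gamma\in\mathcal U$ and $\sup_n\int\gamma^n<\infty$. If $h_n\to h$, then $\Par_{h_n}(\gamma^n)\to\Par_h(\gamma)$.
\end{lemma}

\begin{proof}
By (P2), $0\le\Phi_\gamma(t,x)-|x|-\frac12\int_t^1\gamma\le\sqrt{1-t}$. Use (P2) again on $[0,t]$. It shows that $\Par_h(\gamma)$ differs by at most $\sqrt{1-t}+(1-t)\int\gamma$ from a Lipschitz function of $h$ and of $\gamma|_{[0,t]}\in L^1$. The $\gamma^n$ are uniformly bounded on $[0,t]$, so they converge in $L^1$ there. Finally let $t\to1$.
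\end{proof}

The next lemma is proved in Appendix \ref{app:gamma}.

\begin{lemma}\label{lem:gamma}
For every $h\ge0$ we have $\chi_h>0$ and
\begin{equation}\label{eq:energy}
 \Par_h(\gamma_h)=\frac12\int w\,\dd\gamma_h+h^2\chi_h .
\end{equation}
There is an absolute constant $c>0$ such that, for $0<\e\le1$,
\begin{equation}\label{eq:gammabounds}
 \int\min(1-q,\e)\,\dd\gamma_h\le\sqrt{8\e},\qquad
 \int_{1-q<\e}(1-q)\,\dd\gamma_h\ge\min(c,\chi_h)\sqrt\e .
\end{equation}
\end{lemma}

\subsection{The cascade}\label{sec:cascade}

We need the zero temperature form of Ruelle's cascade \cite{Rue,Pan}. Let $0\le q_0<\dots<q_K=1$ and $\nu_0,\dots,\nu_{K-1}>0$. Put $\dd\gamma=\sum_j\nu_j\delta_{q_j}$ and $\beta_j=\nu_0+\dots+\nu_j$.

Consider the tree with leaves $\alpha\in\mathbb N^K$, and let $\alpha\wedge\alpha'$ be the depth of the last common ancestor of two leaves. Label the edges below each vertex of depth $j$ by the points of an independent Poisson process of intensity $e^{-\beta_jx}\dd x$. Let $\ell(\alpha)$ be the sum of the labels on the path to $\alpha$. Let $x_1,\dots,x_N$ and $y$ be independent centered Gaussian processes on the leaves, independent of $\ell$, with
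\[
 \E\,x_i(\alpha)x_i(\alpha')=q_{\alpha\wedge\alpha'},\qquad\E\,y(\alpha)y(\alpha')=\frac N2q_{\alpha\wedge\alpha'}^2 .
\]
Adding independent copies of a variable $\xi$ to the points of a Poisson process of intensity $e^{-\beta x}\dd x$ translates it, in law, by $\beta^{-1}\log\E e^{\beta\xi}$. Applying this level by level gives the Cole--Hopf recursion for $\Phi_\gamma$, and hence the standard identities
\begin{equation}\label{eq:rpc}
\begin{split}
 \E\max_\alpha\Big(\ell(\alpha)+\sum_i|x_i(\alpha)+hg_i|\Big)&=\E\max\ell+N\,\E\,\Phi_\gamma(0,hZ),\\
 \E\max_\alpha\big(\ell(\alpha)+y(\alpha)\big)&=\E\max\ell+\frac N2\int_0^1t\gamma(t)\,\dd t .
\end{split}
\end{equation}
All these maxima are attained and integrable. The following identity is proved in Appendix \ref{app:count}.

\begin{lemma}\label{lem:count}
Let $b_0,\dots,b_{K-1}$ be real numbers. The expected number of leaves $\alpha$ such that $(\ell+y)(\alpha)\ge(\ell+y)(\alpha')+b_{\alpha\wedge\alpha'}$ for all $\alpha'\ne\alpha$ equals $\exp(-\sum_j\nu_jb_j)$.
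\end{lemma}

\section{The density of ties}\label{sec:ties}

\begin{proposition}\label{prop:ties}
Suppose that $h_N\to h\in[0,\infty)$ and $\sqrt Nh_N\to\infty$. Then $(1-q)\,\dd\nu_{N,h_N}\to(1-q)\,\dd\gamma_h$ weakly on $[-1,1]$. In particular, $\Mb(h_N)/h_N\to\chi_h$.
\end{proposition}

\subsection{Interpolation}

Let $q_0<\dots<q_K=1$ be all the nonnegative values of the overlap. Let $\bar\nu$ be a nonnegative measure on $\{q_0,\dots,q_{K-1}\}$, and let $\bar\gamma$ be its distribution function. For a fixed $\sigma$, define
\[
 Y(q)=\min_{\tau:\,|R(\sigma,\tau)|=q}\big(H(\sigma)-H(\tau)\big),\qquad
 \mathcal Z(\bar\nu)=2^{N+1}\,\E\Big[\exp\Big(\int Y\,\dd\bar\nu\Big);\,H(\sigma)\ge H(-\sigma)\Big].
\]

\begin{lemma}\label{lem:interp}
For every $\gamma\in\mathcal U$ we have $\E\max H\le N\Par_h(\gamma)$. Conversely,
\[
 N\Par_h(\bar\gamma)\le\E\max H+\pi\sqrt{\tfrac N2\log\mathcal Z(\bar\nu)} .
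\]
\end{lemma}

\begin{proof}
By continuity we may assume that $\bar\nu$ charges every $q_j$ with $j<K$. Take the corresponding cascade, independent of $(M,\g)$. For $p=(\sigma,\iota,\alpha)$ with $\iota=\pm1$, let
\[
 G_t(p)=\sqrt t\,\big(H_0(\sigma)+y(\alpha)\big)+\sqrt{1-t}\;\iota\sum_ix_i(\alpha)\sigma_i+h\,\g\cdot\sigma,\qquad
 \varphi(t)=\E\max_p\big(G_t(p)+\ell(\alpha)\big).
\]
Restricting the maximum at $t=0$ to $\iota=1$ and using \eqref{eq:rpc} gives
\begin{equation}\label{eq:ends}
 N\Par_h(\bar\gamma)-\E\max H\le\varphi(0)-\varphi(1).
\end{equation}
Write $\dot G_t=\partial_tG_t$. A direct computation gives $\operatorname{Var}\dot G_t(p)=N/(4t(1-t))$ and
\begin{equation}\label{eq:cov}
 \partial_t\operatorname{Cov}\big(G_t(p),G_t(p')\big)=2\operatorname{Cov}\big(\dot G_t(p),G_t(p')\big)
 =\frac N2\big(\iota\iota'R(\sigma,\sigma')-q_{\alpha\wedge\alpha'}\big)^2 .
\end{equation}
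This is nonnegative and vanishes for $p=p'$. If we keep only $\iota=1$ and allow arbitrary levels $q_j$, then \eqref{eq:ends} is an equality and Slepian's inequality gives $\varphi(1)\le\varphi(0)$. Step functions are dense in $\mathcal U$, so the first assertion follows. It is Guerra's bound.

For the converse, call $p'$ a \emph{partner} of $p$ if \eqref{eq:cov} vanishes. Let $B_t(p)$ be the event that $G_t+\ell$ is at least as large at $p$ as at every partner of $p$. Conditionally on $\ell$, formula \eqref{eq:cov} has two consequences.

First, $\dot G_t(p)$ is uncorrelated with $G_t(p')$ for every partner $p'$, so it is independent of $B_t(p)$. Second, the differences $G_t(p')-G_t(p)$, indexed by the partners of $p$, have variances that are constant in $t$ and covariances that are nondecreasing in $t$. By Slepian's inequality, $\PP(B_t(p))\le\PP(B_1(p))$.

The event $B_1(p)$ says that $H(\sigma)\ge H(-\sigma)$ and that $(\ell+y)(\alpha)\ge(\ell+y)(\alpha')-Y(q_{\alpha\wedge\alpha'})$ for all $\alpha'\neq\alpha$. Lemma \ref{lem:count} therefore gives $\sum_p\PP(B_1(p))=\mathcal Z(\bar\nu)$. If $p_t$ maximizes $G_t+\ell$, then $B_t(p_t)$ holds. Thus, for real $\lambda$,
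\[
 \E\,e^{\lambda\dot G_t(p_t)}\le\sum_p\E\big[e^{\lambda\dot G_t(p)};B_t(p)\big]\le\mathcal Z(\bar\nu)\exp\frac{\lambda^2N}{8t(1-t)} .
\]
Jensen's inequality and optimization in $\lambda$ give
\[
 |\E\,\dot G_t(p_t)|\le\sqrt{\frac{N\log\mathcal Z(\bar\nu)}{2t(1-t)}} .
\]
The maximum defining $\varphi$ is a convex function of the coefficients $(\sqrt t,\sqrt{1-t})$, integrable for all real values of them. So $\varphi$ is absolutely continuous, with $\varphi'(t)=\E\,\dot G_t(p_t)$ almost everywhere. Integrate in $t$ and use \eqref{eq:ends}.
\end{proof}

\begin{lemma}\label{lem:net}
Suppose that $0<h\le C_0$, that $\int w\,\dd\bar\nu\le C_0$, and that $\Lambda(a)+\int a\,\dd\bar\nu\le C_0$ for every even profile $a$. Then $\log\mathcal Z(\bar\nu)\le CN^{7/8}$, where $C$ depends only on $C_0$.
\end{lemma}

\begin{proof}
For $1\le k\le N/2$, write $Y_k$ and $\bar\nu_k$ for the values at $q=1-2k/N$. Then $\sum_kk\bar\nu_k\le CN$. Let $\mathcal G$ be the event that $|H(\tau)-H(\tau')|\le B\sqrt{Nk}$ whenever $\tau$ and $\tau'$ differ at $k$ sites. Such a difference has variance at most $Ck$, so $\PP(\mathcal G^c)\le2\cdot4^Ne^{-cB^2N}$.

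The minimum $Y(q)$ is at most the average of $H(\sigma)-H(\tau)$ over $R(\sigma,\tau)=q$, which equals
\[
 \frac N{N-1}(1-q^2)\sum_{i<j}M_{ij}\sigma_i\sigma_j+h(1-q)\,\g\cdot\sigma .
\]
So $\int Y\dd\bar\nu$ is bounded above by a centered Gaussian of variance at most $CN$. By the Cauchy--Schwarz inequality, $\mathcal G^c$ contributes at most $1$ to $\mathcal Z(\bar\nu)$ if $B$ is a large constant.

On $\mathcal G$ we have $|Y_k|\le BN$ and $|Y_k-Y_{k'}|\le B\sqrt{N|k-k'|}$. We round $Y$ down to an even profile $a$. For $k\le N^{3/4}$, round $Y_k$ down to a multiple of $1/N$. Split the remaining indices into consecutive blocks of length $\lceil N^{1/4}\rceil$, the last possibly shorter, and on each block use the integer part of the minimum of $Y$. At most $\exp(CN^{3/4}\log N)$ profiles arise. Since $\sum_{k>N^{3/4}}\bar\nu_k\le CN^{1/4}$,
\[
 \int(Y-a)\,\dd\bar\nu\le C+CN^{1/4}N^{5/8}\le CN^{7/8}.
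\]
If also $H(\sigma)\ge H(-\sigma)$, then $\sigma$ is $a$-stable. Each profile therefore contributes at most $2\exp(\Lambda(a)+\int a\,\dd\bar\nu+CN^{7/8})$ to $\mathcal Z(\bar\nu)$. Sum over the profiles.
\end{proof}

\subsection{Proof of Proposition \ref{prop:ties}}

Fix an even function $a$ on $[-1,1]$ such that $a/w$ extends continuously to $[-1,1]$, and let $|a|\le Bw$. Let $\bar\nu^a$ be the measure obtained by restricting $-\nabla\Lambda(a)$ to $(-1,1)$ and taking the image under $q\mapsto|q|$.

\subsubsection*{The total mass}

By concavity, for every even profile $a'$,
\begin{equation}\label{eq:tangent}
 \Lambda(a')+\int a'\,\dd\bar\nu^a\le\Lambda(a)+\int a\,\dd\bar\nu^a\le2Be_N+B\int w\,\dd\bar\nu^a .
\end{equation}
The last step uses $\Lambda(a)\le-\int a\,\dd\nu$ and \eqref{eq:sumrule}. Take $a'=\pm\sqrt Nw$ and apply \eqref{eq:CM}. This gives
\begin{equation}\label{eq:mass}
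 \int w\,\dd\bar\nu^a=2e_N+O(N^{-1/2}),
\end{equation}
with a constant depending only on $B$. In particular, the right side of \eqref{eq:tangent} is bounded.

\subsubsection*{Identification of the limit}

Let $\bar\gamma^a$ be the distribution function of $\bar\nu^a$. Lemmas \ref{lem:interp} and \ref{lem:net} give
\[
 \Par_{h_N}(\bar\gamma^a)\le\frac{\E\max H}N+o(1)\le\Par_h(\gamma)+o(1)\qquad\text{for every }\gamma\in\mathcal U .
\]
The integrals $\int\bar\gamma^a$ are bounded by \eqref{eq:mass}. By Helly's theorem, every subsequence has a further subsequence converging almost everywhere to an element of $\mathcal U$. By Lemma \ref{lem:cont}, this element minimizes $\Par_h$. So $\gamma_h$ exists, and by uniqueness $\bar\nu^a\to\dd\gamma_h$ vaguely on $[0,1)$.

To exclude loss of mass at $q=1$, use \eqref{eq:sumrule}, Guerra's bound and \eqref{eq:energy}:
\[
 \frac12\int w\,\dd\bar\nu^0+h_N^2\int(1-q)\,\dd\bar\nu^0\le e_N+h_N\Mb(h_N)=\frac{\E\max H}N\le\frac12\int w\,\dd\gamma_h+h^2\chi_h+o(1).
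\]
By vague convergence, the lower limit of each term on the left is at least the corresponding term on the right. Hence $2e_N=\int w\,\dd\bar\nu^0\to\int w\,\dd\gamma_h$. By \eqref{eq:mass}, $w\,\dd\bar\nu^a\to w\,\dd\gamma_h$ weakly on $[0,1]$ for each $a$ as above. Bounded convergence now gives
\begin{equation}\label{eq:linear}
 \Lambda(a)=-\int_0^1\!\!\int a\,\dd\bar\nu^{ta}\,\dd t\longrightarrow-\int a\,\dd\gamma_h .
\end{equation}

\subsubsection*{Negative overlaps}

Fix $b>0$ and $0<\delta\le1/2$, and let $k(q)=1-|q|+3\delta w$. The profile $\frac b2(k-(1-q))$ is nonnegative for $q\ge-\delta$. Since energies are almost surely distinct, two different configurations that are stable for this profile have overlap below $-\delta$. The sum of all such configurations has nonnegative squared norm, so there are at most $1+1/\delta$ of them. By concavity, \eqref{eq:CM} and \eqref{eq:linear},
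\[
 2\log\Big(1+\frac1\delta\Big)\ge\Lambda(-b(1-q))+\Lambda(bk)\ge b\int(1-q)\,\dd\nu-b\int k\,\dd\gamma_h-o(1).
\]
Here we used $Nh_N^2\to\infty$. Let $N\to\infty$, then $b\to\infty$, then $\delta\to0$. We obtain $\limsup\int(1-q)\,\dd\nu\le\chi_h$. We already know that $\int(1-|q|)\,\dd\nu\to\chi_h$, so $\int q_-\,\dd\nu\to0$.

For continuous $f$ and $\eta>0$ there is $C$ such that
\[
 |(1-q)f(q)-(1-|q|)f(|q|)|\le\eta(1-q)+Cq_- .
\]
The proposition therefore follows from the convergence of $\bar\nu^0$. \qed

\section{Mesoscopic external field: $N^{-1/2}\ll h\ll1$}\label{sec:meso}

We prove \eqref{eq:meso}. The bounds on $\rho_0$ are proved in Subsection \ref{sec:exponent}.

Fix $0<\eta<1$. The avalanches with $h\le\eta h_N$ contribute at most
\[
 \|F\|_\infty\frac{\Mb(\eta h_N)}{h_N}\longrightarrow\|F\|_\infty\,\eta\chi_0
\]
to the left side of \eqref{eq:meso}. For the remaining ones, let $\Theta_N$ be the finite measure on $(h,q,\zeta,Z)$ under which $(h,q)$ has the distribution
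\[
 h_N^{-1}\one\{\eta h_N<h\le h_N\}\,\dd h\;(1-q)\,\nu_{N,h}(\dd q)
\]
and $(\zeta,Z)$ is the coupling of Lemma \ref{lem:lc}. Proposition \ref{prop:ties} applies to every sequence of fields in this window, so it holds uniformly over the window. Thus the marginal of $q$ converges weakly to $(1-\eta)(1-q)\,\dd\gamma_0$.

By Lemma \ref{lem:cross}, the remaining avalanches contribute
\begin{equation}\label{eq:window}
 \int2\zeta_+^2\,F\big(\sqrt{2d}\,\zeta_+,q\big)\,\dd\Theta_N .
\end{equation}
For $F=1$ this is the increase of the magnetization divided by $h_N$. Hence
\[
 \int2\zeta_+^2\,\dd\Theta_N=\frac{\Mb(h_N)-\Mb(\eta h_N)}{h_N}\longrightarrow(1-\eta)\chi_0 .
\]
On the other hand, $\int2Z_+^2\,\dd\Theta_N$ is the total mass of $\Theta_N$, which has the same limit. Since $0\le\zeta_+\le Z_+$,
\[
 \int(Z_+-\zeta_+)^2\,\dd\Theta_N\le\int(Z_+^2-\zeta_+^2)\,\dd\Theta_N\longrightarrow0 .
\]
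The integrand of \eqref{eq:window} is continuous and is bounded by $2\|F\|_\infty Z^2$, which is uniformly integrable. We may therefore replace $\zeta$ by $Z$ with an error $o(1)$. After this replacement, \eqref{eq:window} converges to $1-\eta$ times the right side of \eqref{eq:meso}. Let $\eta\to0$. \qed

\section{Macroscopic external field: $h=O(1)$}\label{sec:macro}

Let $v(q)$ be the variance of $\pi_q$. By \eqref{eq:dom}, $v(q)\le2d/(1+h^2)$.

\subsection{Upper bounds and the proof of Theorem \ref{thm:fail}}

By Lemma \ref{lem:cross} and \eqref{eq:sumrule},
\[
 \Mb{}'(h)=\frac12\int v\,\dd\nu\le\frac1{1+h^2}\int(1-q)\,\dd\nu=\frac{\Mb(h)}{h(1+h^2)},
\]
which is \eqref{eq:susc}. Next, let $\lambda=(1+h^2)^{-1/2}$. By \eqref{eq:dom},
\[
 \T_2[s\,\one\{s\ge a\}]\le\lambda\int\E\big[\sqrt{2d}\,Z;\ \sqrt{2d}\,Z\ge a/\lambda\big]\,\dd\nu .
\]
The integrand divided by $d$ is continuous on $[-1,1]$. By Proposition \ref{prop:ties}, the right side converges to $\lambda\int_{a/\lambda}^\infty\rho_h$. The convergence is bounded for $h\in I$, because $\int(1-q)\,\dd\nu\le1/h$. Integrating over $I$ gives the first inequality of Theorem \ref{thm:fail}. The second is strict because $\lambda<1$ and $\rho_h>0$. \qed

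\medskip

By \eqref{eq:susc}, $\Mb(h)/h$ is nonincreasing, so $\chi_h\ge\chi_{h_2}>0$ on $I$. From now on, constants $c$ and $C$ depend only on $I$. By Proposition \ref{prop:ties} and \eqref{eq:gammabounds}, for fixed $h\in I$ and $0<\e\le1$ and all large $N$,
\begin{equation}\label{eq:nubounds}
 \int\min(d,\e)\,\dd\nu\le C\sqrt\e,\qquad\int_{d\le\e}d\;\dd\nu\ge c\sqrt\e .
\end{equation}

\subsection{A lower bound on the size of the jumps}

\begin{proposition}\label{prop:var}
For fixed $h\in I$ and $0<\e\le1$ and all large $N$, we have $\int_{d\le\e}v\,\dd\nu\ge c\sqrt\e$.
\end{proposition}

The proof occupies the rest of this subsection. For a pair $\sigma^1,\sigma^2$, put
\[
 \xi=\sigma^2-\sigma^1,\qquad\bar\sigma=\frac{\sigma^1+\sigma^2}2,\qquad\mu=\frac{\g\cdot\bar\sigma}N,\qquad s'=\frac{\g\cdot M\xi}{\sqrt N}.
\]
Then $\xi\cdot\bar\sigma=0$, $|\xi|^2=2Nd$, $s=\g\cdot\xi/\sqrt N$, and $\xi\cdot\sigma^3/N=d_{13}-d_{23}$ for any $\sigma^3$.

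\subsubsection*{Preliminary estimates}

Let $L=\|M\|+|\g|/\sqrt N$. This is a norm of $\omega$, and $\PP(L>t)\le e^{-ct^2N}$ for large $t$. By Anderson's inequality, the same bound holds conditionally on $H(\sigma^1)=H(\sigma^2)$. The density of $H(\sigma^2)-H(\sigma^1)$ is bounded, and there are at most $4^N$ pairs. Hence there is a constant $B$ such that $\T_2[(NL)^k;L>B]\to0$ for every $k$. In the $\T_2$-averages below, we may therefore bound factors of $L$ by $B$ at the cost of an error $o(1)$.

Apply Lemma \ref{lem:ibp} with $n=1$, the field $V_1$, and $F=(\g\cdot\sigma^1/N-\Mb)^2$. By Lemma \ref{lem:lc}(a),
\[
 \T_2[d\,F]=h^{-1}\,\E\big[(\Mg-\Mb)^2\Mg\big]\longrightarrow0 .
\]
The same holds with $\sigma^2$ in place of $\sigma^1$, so
\begin{equation}\label{eq:mu}
 \T_2[d\,(\mu-\Mb)^2]\to0,\qquad\text{while }\ \Mb\to h\chi_h\ge c .
\end{equation}

The gauge transformation exchanging $\sigma^1$ and $\sigma^2$ changes the sign of $s'$, so $s'$ is centered under $T_{\sigma^1\sigma^2}$. Also $|\nabla s'|^2\le4dL^2$. The Poincar\'e inequality gives
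\begin{equation}\label{eq:sprime}
 T_{\sigma^1\sigma^2}[s'^2]\le4d\;T_{\sigma^1\sigma^2}[L^2].
\end{equation}

\subsubsection*{Triple ties}

For a triple of configurations, let $r_3=\min(d_{13},d_{23})$ and $r_2=\min(d_{12},d_{23})$. We claim that, for every fixed bounded function $\psi\ge0$,
\begin{equation}\label{eq:triple}
 \T_3[r_3S_{12}\psi(d_{12})]\le C\,\T_2[s^2\psi(d)]+o(1).
\end{equation}
Take the constant field $V=\big(\xi\xi^{\mathsf T}/(N^2d),\ \bar\sigma/(Nh)\big)$. It satisfies $\partial_Vs=0$, $|\langle V,\omega\rangle|\le CL$, and $\partial_VH(\sigma^1)=\partial_VH(\sigma^2)$. Since $|d_{13}-d_{23}|\le d$,
\begin{align*}
 \partial_V\big(H(\sigma^1)-H(\sigma^3)\big)&=\frac{d^2-(d_{13}-d_{23})^2}{2d}+\frac{d_{13}+d_{23}-d}2\\
 &\ge\frac{d-|d_{13}-d_{23}|}2+\frac{d_{13}+d_{23}-d}2=r_3 .
\end{align*}
Lemma \ref{lem:ibp} with $n=2$ and $F=s^2$ gives \eqref{eq:triple}.

\subsubsection*{The main identity}

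Now take the linear field
\[
 V=\Big(-\frac h{N^{3/2}}\big(\g\xi^{\mathsf T}+\xi\g^{\mathsf T}\big),\ \frac{\mu\,\xi}{\sqrt N}\Big).
\]
Its divergence is $\bar\sigma\cdot\xi/N^{3/2}=0$. Moreover,
\[
 \partial_Vs=2\mu d,\qquad\langle V,\omega\rangle=\mu s-hs',\qquad
 \partial_VH(\sigma^3)=-h\,(d_{13}-d_{23})\Big(z_3-\frac{z_1+z_2}2\Big).
\]
Each component of $V$ alone would move the energies at a speed of order $\sqrt N$. In the sum only differences of the $z_\ell$ remain, which is the reason for this choice.

The last formula holds for every $\sigma^3$, and it gives $-hds/2$ at both $\sigma^1$ and $\sigma^2$. So Lemma \ref{lem:ibp} applies with $n=2$ and $F=s$. Note that $s\,(2z_3-z_1-z_2)=S_{13}-S_{23}$. Fix $\e\le1/8$, multiply by $f(d)=\min\big(1,(2-d/\e)_+\big)$, and sum over pairs. The result is
\begin{equation}\label{eq:main}
 2\,\T_2[f(d)\,\mu d]=\T_2\big[f(d)(\mu s^2-hss')\big]-\frac h2\,\T_3[J],
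\end{equation}
where
\[
 J=f(d_{12})\big((d_{13}-d_{23})(S_{13}-S_{23})-d_{12}S_{12}\big).
\]

Let $U=\int_{d\le8\e}v\,\dd\nu$. By \eqref{eq:mu} and \eqref{eq:nubounds}, the left side of \eqref{eq:main} is at least $c\sqrt\e$ for large $N$. We show that the right side is at most
\begin{equation}\label{eq:target}
 CU+C\big(U\sqrt\e\big)^{1/2}+o(1).
\end{equation}
This gives $U\ge c\sqrt\e$, and hence the proposition after replacing $8\e$ by $\e$.

For the first term on the right of \eqref{eq:main}, the bound \eqref{eq:target} follows from $|\mu|\le L$, the Cauchy--Schwarz inequality, \eqref{eq:sprime} and \eqref{eq:nubounds}. For the second, call a triple \emph{tight} if all three distances are at most $8\e$, and \emph{wide} otherwise.

\subsubsection*{Tight triples}

Both $\T_3$ and tightness are invariant under permutations of the triple. Relabeling the terms containing $S_{13}$ and $S_{23}$ gives
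\[
 \T_3[J;\text{tight}]=\T_3[kS_{12};\text{tight}],\qquad
 k=f(d_{13})(d_{12}-d_{23})+f(d_{23})(d_{12}-d_{13})-f(d_{12})d_{12}.
\]
Suppose that $r_3=d_{13}$; the other case is symmetric. Then $|d_{12}-d_{23}|\le r_3$, and $f$ is $\e^{-1}$-Lipschitz. Hence
\[
 |k|\le2r_3+|f(d_{23})-f(d_{12})|\,d_{12}\le10\,r_3 .
\]
By \eqref{eq:triple}, tight triples contribute at most $CU+o(1)$ in absolute value.

\subsubsection*{Wide triples}

If the triple is wide and $f(d_{12})\ne0$, then
\[
 d_{12}\le2\e,\qquad r_3\ge6\e,\qquad r_3\ge\tfrac34\max(d_{13},d_{23}),\qquad r_2=d_{12}.
\]
The term $d_{12}S_{12}\le r_3S_{12}$ contributes at most $CU+o(1)$ by \eqref{eq:triple}. The other term of $J$ is at most $d_{12}\sqrt{S_{12}}(\sqrt{S_{13}}+\sqrt{S_{23}})$ in absolute value. By symmetry it suffices to treat
\[
 d_{12}\sqrt{S_{12}S_{13}}\le C\big(r_3S_{12}\one\{d_{12}\le2\e\}\big)^{1/2}\Big(r_2S_{13}\,\frac\e{d_{13}}\,\one\{d_{13}\ge\e\}\Big)^{1/2}.
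\]
Apply the Cauchy--Schwarz inequality, and then \eqref{eq:triple} to the pairs $(\sigma^1,\sigma^2)$ and $(\sigma^1,\sigma^3)$. The first bracket has $\T_3$-average at most $CU+o(1)$. Since $v\le2d$, the second has average at most $C\e\,\nu(d\ge\e)+o(1)$, which is at most $C\sqrt\e$ by \eqref{eq:nubounds}. This proves \eqref{eq:target} and Proposition \ref{prop:var}. \qed

\subsection{The avalanche exponent}\label{sec:exponent}

We now prove Theorem \ref{thm:macro}. Write $\pi_q(s)$ for the density of $\pi_q$. By Lemma \ref{lem:cross}, the mean number of avalanches per unit of $s$ and of $\sqrt Nh$ is
\[
 \rho_{N,h}(s)=s\int_{(-1,1)}\pi_q(s)\,\nu(\dd q).
\]

\subsubsection*{Parts (i) and (ii)}

The density $\pi_q$ is even and nonincreasing on $(0,\infty)$. By Chebyshev's inequality,
\[
 s\,\pi_q(s)\le\pi_q\big(\{x:|x|\ge s/2\}\big)\le\min(1,8d/s^2).
\]
So \eqref{eq:nubounds} gives $\rho_{N,h}(s)\le C/s$ for fixed $s\le1$ and large $N$. Also $\rho_{N,h}(s)\le8/(hs^2)$ for every $N$.

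For the lower bound, let $0<\theta<1$. By \eqref{eq:nubounds}, the overlaps with $v(q)\le\theta\e$ contribute at most $\int\min(2d,\theta\e)\,\dd\nu\le C\sqrt{\theta\e}$ to the integral in Proposition \ref{prop:var}. Choose $\theta$, depending only on $I$, so that this is less than half of the lower bound there. Since $v\le2\e$ when $d\le\e$, we get for large $N$
\begin{equation}\label{eq:good}
 \nu(E_\e)\ge\frac c{\sqrt\e},\qquad E_\e=\{q:\ d\le\e,\ v(q)>\theta\e\}.
\end{equation}

A log-concave density of variance $v$ is bounded by $1/\sqrt v$ \cite[Lemma 5.5]{LV}. If it is even, it therefore gives mass at least $1/2$ to $\{\sqrt v/8\le|x|\le2\sqrt v\}$. By monotonicity, it is at least $1/(8\sqrt v)$ on $[0,\sqrt v/8]$. Taking $\e=64s^2/\theta$ in \eqref{eq:good}, we obtain
\[
 \rho_{N,h}(s)\ge\frac{cs}{\sqrt\e}\,\nu(E_\e)\ge\frac cs
\]
for fixed $s\le s_0=\sqrt\theta/8$ and large $N$. Part (i) follows by integrating over $h\in I$ and $s\in[a,b]$. We use Fatou's lemma for the lower bound and its dominated reverse form for the upper bound.

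For part (ii), take $\kappa=\theta/2$. The rate at field $h$ is $\T_2[s_+;\kappa\e\le d\le\e]$. It is at most $\sqrt{2\e}\,\nu(d\ge\kappa\e)\le C$. The set $E_\e$ is contained in $\{\kappa\e\le d\le\e\}$, and on it the mean of $s_+$ is at least $c\sqrt\e$. So the rate is at least $c$ by \eqref{eq:good}. Integrate over $I$ as before.

The bounds on $\rho_{N,h}$ used only \eqref{eq:nubounds}, Proposition \ref{prop:var}, and the fact that $\pi_q$ is even and log-concave with $v\le2d$. By \eqref{eq:gammabounds}, these also hold when $\nu=\dd\gamma_0$ and $\pi_q$ is Gaussian of variance $2d$. Hence $c/s\le\rho_0(s)\le C/s$ for small $s$. The bounds extend to $s\le1$ because $\rho_0$ is continuous and positive. This completes the proof of Theorem \ref{thm:meso}.

\subsubsection*{Part (iii)}

Let $\Delta=\Mg(h_2)-\Mg(h_1)$. Its mean is at most $1$, and it is at least $c$ for large $N$ by part (i). By Lemma \ref{lem:lc}(a), $c/2\le\Delta\le2$ with probability tending to one.

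By \eqref{eq:dom}, the fourth moment of $\pi_q$ is at most $12d^2$. The avalanches in $I$ that are excluded in (iii) therefore contribute to $\Delta$, on average, at most
\[
 \int_I\int\Big(\min(K^{-2},d)+\frac{12d^2}{K^2}+d\,\one\{d<1/K\}\Big)\,\dd\nu\,\dd h .
\]
By \eqref{eq:nubounds}, the upper limit of this quantity is at most $C/\sqrt K$. For large $K$, Markov's inequality gives the statement about the fraction. Each of the remaining avalanches contributes between $1/(K\sqrt N)$ and $K/\sqrt N$ to $\Delta$, which gives the bounds on their number. \qed

\appendix

\section{Proof of Lemma \ref{lem:gamma}}\label{app:gamma}

Let $\gamma$ minimize $\Par_h$. We use the notation of (P3) and put $A(t)=\E u_t$. Then $\Gamma$ is $C^1$ on $[0,1)$, with $\Gamma'=\E u_t^2$, and $\dd A=-\gamma\,\dd\Gamma$. The proof rests on two shape inequalities, \eqref{eq:A1} and \eqref{eq:A2}. Inequalities of a similar kind for the Parisi diffusion are used in the work on the support \cite{Lop,Chen}.

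\subsubsection*{Optimality conditions}

Let $D(q)=\int_q^1(\Gamma(t)-t)\,\dd t$. The variations in the directions $\one_{[q,1)}$ and $-\gamma$ give $D\ge0$ and $\int D\,\dd\gamma\le0$. So $D$ attains its minimum on the support of $\dd\gamma$, and
\begin{equation}\label{eq:opt}
 D(t)=0,\qquad\Gamma(t)=t,\qquad\Gamma'(t)\le1\qquad\text{for }t\in\operatorname{supp}\dd\gamma .
\end{equation}
At $t=0$ this uses $\Gamma(0)\ge0$. Since $\Gamma$ is nondecreasing and at most $1$, the inequality $D(1-2\e)\ge0$ gives $1-\Gamma(1-\e)\le2\e$. Therefore $m_t^2\to1$ almost surely as $t\to1$, and $\liminf_{t\to1}\Gamma'(t)\le2$.

\subsubsection*{A lower bound on the curvature}

For $t<1$, define $\lambda(t)>0$ by
\[
 \int_{\lambda(t)}^\infty\frac{\dd x}{x(x+\gamma(t))^2}=1-t,
\]
and put $r(t)=\gamma(t)+\lambda(t)$. Then $r(t)\ge(2(1-t))^{-1/2}$. We claim that
\begin{equation}\label{eq:A1}
 u_t\ge r(t)(1-m_t^2)\quad\text{almost surely.}
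\end{equation}
Fix $t$ and $B>\gamma(t)$. Let $b$ solve $b'=b^2(b-\gamma(t))$ on $[t,1]$ with $b(1)=B$, so that $\gamma(t)<b\le B$. On $[t,1)$, the process $P=u-b(1-m^2)$ has drift
\[
 (b-\gamma)u^2-b'(1-m^2)\le(b-\gamma(t))\big(u^2-b^2(1-m^2)\big).
\]
This is nonpositive while $P\le0$, because $u\ge0$. On the event $\{P_t<0\}$, stop $P$ at its first zero. The stopped process is a supermartingale with values in $[-B,0]$, and it tends to $0$ at time $1$ because $m^2\to1$. Hence $\{P_t<0\}$ is a null event. Letting $B\to\infty$ gives \eqref{eq:A1}.

\subsubsection*{A moment inequality}

We claim that
\begin{equation}\label{eq:A2}
 \E[u_t(1-m_t^2)]\ge\tfrac12A(t).
\end{equation}
For $t'\le t$, let $k(t',x)=\E[m_t(1-m_t^2)\mid X_{t'}=x]$. By (P1), it is smooth in $x$ with bounded derivatives. It is odd in $x$, and stopping $X$ at $0$ shows that it is nonnegative for $x\ge0$. Hence $Q(t')=\E[m_{t'}k(t',X_{t'})]\ge0$. Also $\E\,k_x(0,hZ)\ge0$; for $h>0$ this follows by Gaussian integration by parts.

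It\^o's formula gives $Q'=\E[uk_x]$ and $\dd\,\E k_x=-\gamma\,\dd Q$. Therefore
\[
 \E\,k_x(t,X_t)\ge-\int_0^t\gamma\,\dd Q=-\int_{[0,t]}\big(Q(t)-Q(q)\big)\,\dd\gamma(q)\ge-\gamma(t)Q(t).
\]
This reads $\E[u_t(1-3m_t^2)]\ge-\gamma(t)\E[m_t^2(1-m_t^2)]$. By \eqref{eq:A1}, the right side is at least $-\E[u_tm_t^2]$. So $\E[u_tm_t^2]\le A(t)/2$, which is \eqref{eq:A2}.

\subsubsection*{Conclusion}

Together, \eqref{eq:A1} and \eqref{eq:A2} give
\begin{equation}\label{eq:A3}
 \Gamma'(t)\ge\tfrac12r(t)A(t)\ge\tfrac12r(t)^2(1-\Gamma(t)).
\end{equation}
By \eqref{eq:opt}, $\gamma(t)\le\sqrt{2/(1-t)}$ on the support. The bound holds everywhere, because $\gamma$ is constant on the gaps of the support. Since $\int\min(1-q,\e)\,\dd\gamma=\int_{1-\e}^1\gamma$, the first bound in \eqref{eq:gammabounds} follows. Rescaling the definition of $\lambda$ now gives $\lambda(t)\ge c/\sqrt{1-t}$ with an absolute constant $c$.

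The function $A$ is nonincreasing, $r(t)\to\infty$, and $\liminf\Gamma'\le2$. So \eqref{eq:A3} gives $A(1-)=0$. By \eqref{eq:opt},
\[
 A(t)=\int_t^1\gamma\,\dd\Gamma=\gamma(t)(1-\Gamma(t))+\int_{(t,1)}(1-q)\,\dd\gamma .
\]
In particular $\chi_h=A(0)$. This is positive by \eqref{eq:A1}, because $|m_0|<1$.

For $t$ in the support, \eqref{eq:A1} shows that the last integral is at least $\lambda(t)(1-t)\ge c\sqrt{1-t}$. The integral is constant across each gap of the support, and it equals $\chi_h$ to the left of the support. This proves the second bound in \eqref{eq:gammabounds}.

Finally, (P2) gives $\E\,\Phi(0,hZ)=\E|X_1|-\frac12\int\gamma\Gamma$. It\^o's formula for $m_tX_t$ gives
\[
 \E|X_1|=h^2A(0)+\int_0^1\gamma\Gamma+\int_0^1A .
\]
Since $\int\gamma(\Gamma-t)\,\dd t=\int D\,\dd\gamma=0$, we obtain $\Par_h(\gamma)=h^2\chi_h+\int_0^1A$. By Fubini's theorem and \eqref{eq:opt},
\[
 \int_0^1A=\int\!\!\int_q^1t\,\dd\Gamma(t)\,\dd\gamma(q)=\int\Big(1-q\Gamma(q)-\int_q^1\Gamma\Big)\dd\gamma(q)=\frac12\int w\,\dd\gamma .
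\]
This is \eqref{eq:energy}. \qed

\section{Proof of Lemma \ref{lem:count}}\label{app:count}

Realize $y$ as a sum of independent Gaussian increments along the edges, plus a common term that plays no role. Given a vertex of depth $j$, the \emph{value} of a leaf below it is the sum of the labels and increments from the vertex to the leaf. Let $U_j$ be the largest value, and let $\eta_j$ be an increment on an edge below depth $j$. Then $U_K=0$ and
\[
 \PP(U_j\le x)=\exp\big(-c_je^{-\beta_jx}/\beta_j\big),\qquad c_j=\E\,e^{\beta_j(\eta_j+U_{j+1})}.
\]
The constants $c_j$ are finite because the $\beta_j$ are strictly increasing.

Let $\Pi_j$ be the mean measure of the values of those leaves below the vertex that satisfy the required inequalities against all other leaves below it. Put $b_K=0$. We show by downward induction that $\Pi_j$ is a constant $A_j$ times the law of $U_j+b_j$. This holds for $j=K$ with $A_K=1$. By the Mecke formula and the induction hypothesis, $\Pi_j$ has the density
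\[
 A_{j+1}\,c_j\,e^{\beta_jb_{j+1}}e^{-\beta_jx}\;\PP(U_j\le x-b_j).
\]
This is $A_{j+1}e^{\beta_j(b_{j+1}-b_j)}$ times the density of $U_j+b_j$. The expected number in the lemma is therefore
\[
 A_0=\exp\sum_j\beta_j(b_{j+1}-b_j)=\exp\Big(-\sum_j\nu_jb_j\Big).\qquad\qed
\]

\end{document}
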